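# Learning Convex Pareto Sets by Scalarization: A Sharp Exponent for the Performance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $\varepsilon$-approximate convex Pareto set for $d$ objectives from an oracle that optimizes weighted sums. The performance ratio of a learner is its number of oracle calls divided by the size $\mathrm{OPT}_\varepsilon$ of the smallest such set. Daskalakis, Diakonikolas and Yannakakis asked for the best possible ratio beyond two objectives. We show that it is $\varepsilon^{-(\sqrt d-1)^2/2+o(1)}$ whenever $d$ is a perfect square, and that this exponent is correct to within $1/2$ for every other $d$. The upper bound is attained by Optimistic Linear Support (`OLS`), a standard method in multi-objective reinforcement learning. More generally, for every $\alpha\in(0,1)$, `OLS` makes at most $\mathrm{OPT}_\varepsilon^{d\alpha^2}\,\varepsilon^{-d(1-\alpha)^2/2-o(1)}$ calls. The proof rests on a new packing inequality for polytopes with a given number of facets.

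## 1 Introduction

A learner with several conflicting objectives is often asked for a small set of solutions that serves every linear preference. The usual approach is *scalarization*: choose weights, optimize the weighted objective, and repeat. Each repetition may be a full training or planning run, so the number of repetitions is the main cost.

Daskalakis, Diakonikolas and Yannakakis [7] compared this cost with the size of the smallest adequate set for the instance at hand. For two objectives, they proved that the Chord algorithm has a nearly logarithmic ratio and that every algorithm has at least a doubly logarithmic one. They left open the best ratio for three or more objectives.

In this work, we determine the polynomial order of that ratio in the accuracy $\varepsilon$. The answer is exact in infinitely many dimensions and within an absolute constant in all of them. We prove the following results.

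- **An instance-dependent query bound.** For every $\alpha\in(0,1)$, `OLS` makes at most $\mathrm{OPT}_\varepsilon^{d\alpha^2}\varepsilon^{-d(1-\alpha)^2/2-o(1)}$ queries (Theorem 2). It needs neither $\alpha$ nor $\mathrm{OPT}_\varepsilon$, and it tolerates an inexact oracle.

- **The exponent of the best ratio.** The exponent lies between $\frac12\lfloor(\sqrt d-1)^2\rfloor$ and $\frac12(\sqrt d-1)^2$, even for randomized learners (Corollary 1). For $4$, $9$ and $16$ objectives, it is exactly $1/2$, $2$ and $9/2$.

- **A sharp trade-off.** Instances with $\mathrm{OPT}_\varepsilon=O(\varepsilon^{-k/2})$ can be learned with $\varepsilon^{-dk/(2k+2)-o(1)}$ queries. This is optimal for every positive integer $k$ such that $k+1$ divides $d$ (Corollary 2).

- **A packing inequality.** We bound the number of well-separated points in a polytope in terms of both its number of facets and the accuracy (Theorem 1).

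## 2 Related works

The performance ratio was introduced in [7], which is the closest earlier work. In higher dimensions, classical approximation theory gives the worst-case order $\varepsilon^{-(d-1)/2}$, regardless of $\mathrm{OPT}_\varepsilon$ [8, 12]. Helfrich et al. [11] and Nemesch et al. [13] construct approximation sets for general multi-objective and parametric problems. Compton et al. [5] bound the worst-case size of multiplicative covers. For exact reconstruction, Csirmaz [6] bounds the number of oracle calls by face numbers of the front.

`OLS` is due to Roijers et al. [16]. Alegre et al. [1] prove finite convergence and utility-loss guarantees for a related method. Simchowitz et al. [18] obtain instance-dependent bounds for actively learning a convex function of one variable.

Our proof uses several known techniques. Packings by Macbeath regions are standard in polytope approximation [2], and Vernicos and Walsh [19] relate the associated volume growth to flags. We also use random sampling [4, 10] and coarse differentiation [9]. The trade-off in Corollary 2 has the same form as the satisfiability coding lemma [15], although we do not use that lemma.

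## 3 Preliminaries

### 3.1 Notations

Let $W\subset\mathbb R^d$ be the probability simplex, with $d\ge2$. For compact $S\subset[0,1]^d$ and $w\in\mathbb R^d$, let $h_S(w)=\max_{x\in S}w\cdot x$. Logarithms are natural. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on $d$ and on the fixed parameters $\alpha,c,A$ introduced below. A constant $C_\xi$ may also depend on $\xi$.

### 3.2 Problem settings

An instance is an unknown compact set $K\subset[0,1]^d$ of attainable reward vectors. On a query $w\in W$, an exact oracle returns a maximizer of $w\cdot x$ over $K$. The learner queries adaptively and outputs a subset of the returned points.

**Definition 1 (Cover).** A finite set $S\subset K$ is an *$\varepsilon$-cover* if $h_K\le h_S+\varepsilon$ on $W$. The smallest size of an $\varepsilon$-cover is $\mathrm{OPT}_\varepsilon(K)$.

By the minimax theorem, $S$ is an $\varepsilon$-cover exactly when every $x\in K$ satisfies $x\le x'+\varepsilon\mathbf 1$ for some $x'\in\operatorname{conv}S$. Covers are therefore the additive $\varepsilon$-convex Pareto sets. This is the approximate form of the duality between weighted sums and dominance by mixtures; see, e.g., [14, Theorem 1]. A grid argument gives $\mathrm{OPT}_\varepsilon\lesssim\varepsilon^{-d}$.

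**Definition 2 (Best performance ratio).** A randomized learner is *correct* if it outputs an $\varepsilon$-cover with probability at least $2/3$ for every instance and every exact oracle. We set
$$\rho_d(\varepsilon)=\inf_{\text{correct learners}}\ \sup_{K,\ \text{oracle}}\ \frac{\mathbb E[\text{number of queries}]}{\mathrm{OPT}_\varepsilon(K)}.$$

### 3.3 Macbeath regions

For interior points $x,x'$ of a convex body $\Omega\subset\mathbb R^d$, define
$$M_\Omega(x)=(\Omega-x)\cap(x-\Omega),\qquad \operatorname{dist}_\Omega(x,x')=\sup_f\Big|\log\frac{f(x)}{f(x')}\Big|.$$
Here $f$ ranges over affine functions that are positive on the interior of $\Omega$. Equivalently, $M_\Omega(x)=\{p:|\nabla f\cdot p|\le f(x)\text{ for all }f\}$. For a polytope, Farkas' lemma allows us to restrict $f$ to its defining constraints. The definitions give two facts.

- **(M1)** If $\operatorname{dist}_\Omega(x,x')\le t$, then $x'-x\in e^tM_\Omega(x)$ and $M_\Omega(x')\subset e^tM_\Omega(x)$.
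- **(M2)** If $\operatorname{dist}_\Omega(x,x')\ge c$ with $c\in(0,1]$, then $x+\frac c4M_\Omega(x)$ and $x'+\frac c4M_\Omega(x')$ are disjoint.

By comparing volumes, a $c$-separated set of bounded diameter has bounded size.

## 4 Algorithm: `OLS`

We analyze the following form of the method of [16]. After queries $w_1,\dots,w_t$ with answers $x_1,\dots,x_t$, define the envelopes
$$\underline h_t(w)=\max_{\tau\le t}w\cdot x_\tau,\qquad 
\overline h_t(w)=\max\big\{w\cdot x:\ x\in[0,1]^d,\ w_\tau\cdot x\le w_\tau\cdot x_\tau+\tfrac\varepsilon4\ \ \forall\tau\le t\big\}.$$

> **Algorithm 1: Optimistic Linear Support (`OLS`)**
>
> **Input:** accuracy $\varepsilon$. **Initialize:** any $w_1\in W$.
>
> For $t=1,2,\dots$:
> 1. Query $w_t$ and receive $x_t$.
> 2. Choose $w_{t+1}$ to maximize $\overline h_t-\underline h_t$ over $W$.
> 3. If the maximum is at most $\varepsilon$, return $\{x_1,\dots,x_t\}$.

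## 5 Query analysis

### 5.1 Assumptions

The dimension $d$ is fixed, and $o(1)$ refers to $\varepsilon\to0$. Our lower bound holds for exact oracles. The upper bound needs less.

**Assumption 1 (Approximate oracle).** On query $w$, the oracle returns $x\in K$ with $w\cdot x\ge h_K(w)-\varepsilon/4$.

Under this assumption $h_K\le\overline h_t$, so the output of `OLS` is an $\varepsilon$-cover.

### 5.2 Challenges in bounding the number of queries

The queries of `OLS` correspond to separated points in a polytope with $n=\mathrm{OPT}_\varepsilon+d+1$ constraints (Lemma 5). Informally, such points can be counted in two ways. Suppose that $r$ very different constraints are nearly tight at a typical point, and that the boundary is curved in the other directions. A volume argument then gives $\varepsilon^{-(d-r)/2}$ points, while listing the $r$ constraints gives $n^r$. The smaller count, divided by $n$, is largest near $r=\sqrt d$.

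In a general polytope, $r$ is not well defined. Constraints can be nearly dependent at any precision, and the relevant ones change with the scale. The two counts must therefore be combined at each scale, which requires dividing the budget $n$ among the scales.

### 5.3 Why do we need a random order?

We order the constraints randomly and relax the $i$-th by an amount proportional to $i^\gamma$. Coarse scales then depend mostly on early constraints. The next lemma shows that few constraints can have a simple property that all early constraints lack. The order is used only in the analysis.

Call a set of affine functions on $\mathbb R^d$ a *range* if it has the form $R_1\setminus R_2$, where each $R_i$ is an intersection of at most $2d+2$ halfspaces in coefficient space.

**Lemma 1 (Random order).** Any $n$ affine functions can be ordered as $s_1,\dots,s_n$ so that the following holds for every range $R$ and all reals $0<t\le I$. If no $s_i$ with $i\le t$ lies in $R$, then at most $C(I/t)\log(2n)$ of the $s_i$ with $i\le I$ lie in $R$.

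### 5.4 Worst-case bounds

**Theorem 1 (Packing).** Fix $\alpha\in(0,1)$, $c\in(0,1]$ and $\xi>0$. Let $s_1,\dots,s_n$ be affine functions on $\mathbb R^d$ such that $Q=\{z:s_i(z)\ge0\ \forall i\}$ is nonempty and bounded, and each $s_i\le1$ on $Q$. Let $\varepsilon\in(0,1)$ and $Z\subset Q$. Suppose that all distinct $z,z'\in Z$ satisfy
$$\max_i\Big|\log\frac{s_i(z)+\varepsilon}{s_i(z')+\varepsilon}\Big|\ge c.\tag{1}$$
Then $|Z|\le C_\xi\,n^{d\alpha^2+\xi}\,\varepsilon^{-d(1-\alpha)^2/2-\xi}$.

**Theorem 2 (Queries of `OLS`).** Fix $\alpha\in(0,1)$, $A\ge1$ and $\xi>0$. Under Assumption 1, `OLS` returns an $\varepsilon$-cover after at most
$$C_\xi\ \mathrm{OPT}_{A\varepsilon}(K)^{d\alpha^2}\ \varepsilon^{-d(1-\alpha)^2/2-\xi}$$
queries.

**Theorem 3 (Lower bound).** Let $k\in\{0,\dots,d-1\}$ and $r=\lceil d/(k+1)\rceil$. For all small $\varepsilon$, there is an instance with $|K|\lesssim\varepsilon^{-k/2}$ on which every correct learner makes $\gtrsim\varepsilon^{-(d-r)/2}$ queries in expectation.

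**Corollary 1 (Best ratio).** For every $d\ge2$,
$$\varepsilon^{-\lfloor(\sqrt d-1)^2\rfloor/2}\ \lesssim\ \rho_d(\varepsilon)\ \le\ \varepsilon^{-(\sqrt d-1)^2/2-o(1)}.$$
In particular, $\rho_d(\varepsilon)=\varepsilon^{-(\sqrt d-1)^2/2+o(1)}$ when $d$ is a perfect square.

**Corollary 2 (Trade-off).** For real $k>0$, `OLS` makes at most $\varepsilon^{-dk/(2k+2)-o(1)}$ queries on instances with $\mathrm{OPT}_\varepsilon=O(\varepsilon^{-k/2})$. If $k$ is an integer and $k+1$ divides $d$, no correct learner has a smaller exponent.

**Discussion of the bounds.** The corollaries also hold in the multiplicative model of [7], with costs in $[2^{-m},2^m]^d$ for any fixed $m\ge1$. To see this, map costs to rewards by $x\mapsto\mathbf 1-2^{-m}x$. A multiplicative $(1+\varepsilon)$-cover is then an additive $\varepsilon$-cover, and an additive $4^{-m}\varepsilon$-cover is a multiplicative $(1+\varepsilon)$-cover. For the upper bound, apply Theorem 2 at accuracy $4^{-m}\varepsilon$ with $A=4^m$. The lower bound transfers because it uses only instances in $[0,3/4]^d$ and bounds the optimum by $|K|$.

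Theorem 1 is proved in Appendix A, and the other results in Appendix B.

## 6 Discussions

We determined the exponent of the best performance ratio for every square number of objectives, and showed that `OLS` attains it. For other $d$, our two exponents differ by less than $1/2$, and we do not close this gap. The upper exponent is not always attained, since the true exponent for $d=2$ is $0$ by [7]. Our bounds count oracle calls only. They do not identify the subpolynomial factors or the dependence on a growing bit length $m$.

## References

[1] L. N. Alegre, A. L. C. Bazzan, D. M. Roijers, A. Nowé, B. C. da Silva. Sample-efficient multi-objective learning via generalized policy improvement prioritization. *AAMAS*, 2023.

[2] S. Arya, G. D. da Fonseca, D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

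[4] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[6] L. Csirmaz. Inner approximation algorithm for solving linear multiobjective optimization problems. arXiv:1808.01786, 2018.

[7] C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? *SODA*, 2010. Full version arXiv:1309.7084.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[9] A. Eskin, D. Fisher, K. Whyte. Coarse differentiation of quasi-isometries I. *Ann. of Math.*, 2012.

[10] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[11] S. Helfrich, S. Ruzika, C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

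[12] A. V. Lotov, V. A. Bushenkov, G. K. Kamenev. *Interactive Decision Maps*. Kluwer, 2004.

[13] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.

[14] S. Park, H. Ann, M. Oh. Thompson sampling for multi-objective linear contextual bandit. *NeurIPS*, 2025.

[15] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[16] D. M. Roijers, S. Whiteson, F. A. Oliehoek. Computing convex coverage sets for faster multi-objective coordination. *JAIR*, 2015.

[17] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[18] M. Simchowitz, K. Jamieson, J. W. Suchow, T. L. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

[19] C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Ann. Sci. Éc. Norm. Supér.*, 2021.

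## A Proof of Theorem 1

The standard facts (T1)–(T4) used below are stated in Appendix C.

### A.1 Proof of Lemma 1

The claim is trivial if $t<1$ or $t\ge n$. Otherwise, at the cost of a factor $2$, we may take $t\le I\le n$ to be integers. By Sauer's lemma, ranges cut out at most $(2n)^C$ subsets of the functions.

Fix one such subset and choose a uniformly random order. Condition on the set of the first $I$ functions. If it contains $b$ members of the subset, then the first $t$ functions miss them all with probability at most $e^{-bt/I}$. A union bound over subsets and pairs $(t,I)$ completes the proof. ∎

### A.2 Relaxations and regular windows

Order the constraints as in Lemma 1, assume $\xi<1/4$, and set
$$\gamma=\frac{2\alpha^2}{(1-\alpha)^2},\qquad \lambda=\frac{(1-\alpha)^2}2=\frac1{(\sqrt2+\sqrt\gamma)^2},\qquad \Lambda=\log\frac{n^\gamma}\varepsilon.$$
Since $\gamma\lambda=\alpha^2$ and $\xi$ is arbitrary, it suffices to prove
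$$|Z|\le C_\xi\,e^{(d\lambda+C\xi)\Lambda}.\tag{2}$$

For a *level* $u\in[0,\Lambda]$, define
$$s_i^u=s_i+i^\gamma e^{-u},\qquad Q_u=\{x:s_i^u(x)\ge0\ \forall i\}.$$
Write $M_u$ and $\operatorname{dist}_u$ for $M_{Q_u}$ and $\operatorname{dist}_{Q_u}$. The set $Q$ has diameter at most $\log2$ in $\operatorname{dist}_0$. The set $Z$ is $c$-separated in $\operatorname{dist}_\Lambda$, because $i^\gamma e^{-\Lambda}\le\varepsilon$. For $z\in Q$ and $0\le r\le u$,
$$M_u(z)\subset M_{u-r}(z)\subset e^rM_u(z).\tag{3}$$

For each pair $(z,u)$, fix a *basis*: functions $f_1,\dots,f_d$ among the $s_i^u$ that maximize $|\det(\nabla f_j/f_j(z))_{j\le d}|$. By (T1),
$$\{p:|\nabla f_j\cdot p|\le f_j(z)\ \forall j\}\subset d\,M_u(z).\tag{4}$$
The growth of $f_j$ over coarser regions is measured by
$$g_j(r)=\log\max_{p\in M_{u-r}(z)}\frac{\nabla f_j\cdot p}{f_j(z)}\ \in[-\log d,\ r].$$

**Definition 3.** A window $[u-\ell,u]$ is *regular for $z$* if $2\ell\le u$ and there are $\chi_1,\dots,\chi_d\in[0,1]$ such that the basis at $(z,u)$ satisfies
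$$|g_j(r)-\chi_jr|\le\xi\ell\qquad\text{for all $j$ and all } r\in[0,2\ell].$$

**Lemma 2.** There is an integer $G=G(d,\xi)$ with the following property for all $\Lambda\ge C_\xi$. For each $z\in Q$, the interval $[0,\Lambda]$ can be partitioned into windows with endpoints in $(\Lambda/G)\mathbb Z$, so that the windows that are not regular for $z$ have total length at most $\xi\Lambda$.

*Proof.* Choose a power of two $\omega\le\xi/4$. Put $k_0=\lceil3d/\omega\rceil$ and $\eta=\omega^{k_0+2}/100$. Let $p\mapsto(p^\top\Sigma_up)^{1/2}$ be the support function of the John ellipsoid of $M_u(z)$. By (3) and (T3), the metric $\delta$ of (T4) satisfies
$$\delta(\Sigma_u,\Sigma_{u'})\le C(|u-u'|+1).\tag{5}$$

**Step 1: the path is mostly close to geodesics.** Let $I$ be a dyadic subinterval of $[0,\Lambda]$. Let $\Gamma_I$ be the constant-speed geodesic, parametrized by $I$, that agrees with $\Sigma$ at both endpoints. Let $E(I)$ be its squared length divided by $|I|$. Let $e(I)|I|$ be the distance between $\Sigma$ and $\Gamma_I$ at the midpoint of $I$. If $I_1,I_2$ are the halves of $I$, then (T4a) gives
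$$4e(I)^2|I|\le E(I_1)+E(I_2)-E(I).$$
By telescoping and (5), the sum of $e(I)^2|I|$ over all dyadic intervals of length at least $2$ is at most $C\Lambda$.

Choose $D$ with $C2^{-D}\le\eta/4$, where $C$ is the constant in (5). Call a dyadic interval $J$ *straight* if $e(I)\le\eta/4$ for every dyadic $I\subset J$ of relative depth less than $D$. An interval $J$ that is not straight contributes at least $(\eta/4)^22^{-D}|J|$ to the sum within those $D$ generations.

Consider $\lceil C2^D/\eta^3\rceil$ successive groups of $D$ generations, with $C$ large enough. In the first generation of at least one group, the intervals that are not straight have total length at most $\eta\Lambda$. Fix that generation. Its depth is bounded in terms of $d$ and $\xi$.

Let $J$ be straight. By (T4b), passing from dyadic points of relative depth $i$ to depth $i+1$, for $i<D$, increases the largest distance to $\Gamma_J$ by at most $(\eta/4)2^{-i}|J|$. Summing these bounds and using (5) between dyadic points gives, for large $\Lambda$,
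$$\delta(\Sigma_u,\Gamma_J(u))\le\eta|J|\qquad\text{for all }u\in J.$$

**Step 2: choosing the windows.** Suppose $J$ is straight and $[u-2\omega|J|,u]\subset J$. By (T3) and (T4c), each $g_j$ is within $2\eta|J|$ of a convex function $\tilde g_j$ on $[0,2\omega|J|]$. The slope $b_j(r)=(\tilde g_j(r)-\tilde g_j(0))/r$ is nondecreasing.

Put $\ell_k=\omega^k|J|$. For $r\ge2\ell_{k_0+1}$ and large $\Lambda$, we have $|b_j(r)-g_j(r)/r|\le\omega/10$, and hence $b_j(r)\in[-1,2]$. By telescoping, some $k\in\{1,\dots,k_0\}$ satisfies
$$b_j(2\ell_k)-b_j(2\ell_{k+1})\le\omega\qquad\text{for all }j.$$

Take $\ell=\ell_k$ and $\chi_j=\max\{g_j(2\ell),0\}/(2\ell)$. For $r\in[2\omega\ell,2\ell]$, we have $|g_j(r)-\chi_jr|\le2\omega r\le\xi\ell$. For $r\le2\omega\ell$, the difference is at most $2\omega\ell+\log d\le\xi\ell$. Thus $[u-\ell,u]$ is regular.

Start at the right endpoint of each straight $J$, and remove such windows until less than $2\omega|J|$ remains. The remainders and the intervals that are not straight have total length at most $(2\omega+\eta)\Lambda\le\xi\Lambda$. All endpoints are dyadic points of bounded depth. ∎

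### A.3 A volume bound

The next lemma combines a packing of points with a packing of gradients.

**Lemma 3.** Let $Y$ be a $(c/2)$-separated set of interior points of a convex body $\Omega\subset\mathbb R^d$. Fix numbers $\sigma_j>0$ and $a_j,y_j\ge0$ for $1\le j\le d$, and $v_0,\dots,v_d>0$. Suppose that each $z\in Y$ comes with affine functions $f_1,\dots,f_d$ that are nonnegative on $\Omega$. Define
$$\Omega_j=\Omega\cap\{f_i\le2\sigma_i\ \forall i\le j\},\qquad 0\le j\le d.$$
Assume that for every $z\in Y$:

1. $\sigma_j/e\le f_j(z)\le\sigma_j$, and $\{p:|\nabla f_j\cdot p|\le f_j(z)\ \forall j\}\subset dM_\Omega(z)$.
2. $\max_{\Omega_{j-1}}f_j\ge\sigma_je^{y_j-1}$ and $\max_\Omega f_j\le2\sigma_je^{a_j}$.
3. $v_j/e\le\operatorname{vol}\Omega_j\le v_j$.

Then $|Y|\lesssim\exp\big(\frac12\sum_j(a_j-y_j)\big)$.

*Proof.* Write $M=M_\Omega$. The first assumption gives $z+M(z)\subset\Omega_d\subset z+CM(z)$, so $\operatorname{vol}M(z)\asymp v_d$. The lemma follows by multiplying the two bounds
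$$|Y|\lesssim\frac{v_0}{v_d}e^{-\sum_jy_j},\qquad |Y|\lesssim\frac{v_d}{v_0}e^{\sum_ja_j}.\tag{6}$$

**The first bound.** Let $b_j=b_j(z)$ be the centroid of $\Omega_j$. By (T2), $\Omega_j\subset b_j+dM(b_j)$. Since $f_i(z)\le\sigma_i$, we also have
$$b_j+M(b_j)\subset\Omega\cap\{f_i\le4\sigma_i\ \forall i\le j\}\subset z+3(\Omega_j-z).\tag{7}$$
Hence $\operatorname{vol}M(b_j)\asymp v_j$. For $j\ge1$, it also follows that $b_j+M(b_j)\subset b_{j-1}+5dM(b_{j-1})$.

Consider a group of points whose centroids $b_{j-1}$ are within distance $1$ of one such centroid $b$. By (M1), all their sets $b_j+M(b_j)$ lie in $B=\Omega\cap(b+CM(b))$, and $\operatorname{vol}B\lesssim v_{j-1}$. Each member of the group satisfies
$$f_j(b)\ge\frac{f_j(b_{j-1})}e\ge\frac{\max_{\Omega_{j-1}}f_j}{e(d+1)}\gtrsim\sigma_je^{y_j}.$$

Take $\tau=Ce^{-y_j}$ with $C$ large. If $\tau<1$, then $f_j>4\sigma_j$ on $\tau b+(1-\tau)B$. By (7), the set $b_j+M(b_j)$ avoids this smaller copy of $B$. So, whether or not $\tau<1$, these sets lie in a common region of volume $\lesssim e^{-y_j}v_{j-1}$.

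By (M2), a maximal $1$-separated subset of the centroids $b_j$ has size $\lesssim e^{-y_j}v_{j-1}/v_j$. Use it to split the group. Start with all of $Y$, which shares the centroid $b_0$, and repeat for $j=1,\dots,d$. This produces $\lesssim(v_0/v_d)e^{-\sum_jy_j}$ groups.

Finally, $b_d-z\in CM(z)$ and $z-b_d\in dM(b_d)$, so $\operatorname{dist}_\Omega(z,b_d)\le C$. Each final group therefore has bounded size.

**The second bound.** By (T3), we may apply an affine map so that $\Omega$ lies between the centered balls of radii $1$ and $d$. Then $v_0\asymp1$.

Let $\mathcal F_j$ consist of the functions $1+f_j/\sigma_j$ arising from all $z\in Y$, together with the functions $2d+x_i$ for $i\le d$. These functions are at least $1$ on $\Omega$, and their gradients have norm $\lesssim e^{a_j}$. Define
$$F_j(x)=\max_{\phi_1,\dots,\phi_d\in\mathcal F_j}\ \log\frac{|\det(\nabla\phi_1,\dots,\nabla\phi_d)|}{\phi_1(x)\cdots\phi_d(x)},\qquad F=\sum_je^{-a_j}F_j.$$
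Each $F_j$ is a maximum of finitely many convex analytic functions, and $F$ is $C$-Lipschitz.

Outside a closed null set, $F_j$ locally equals one maximizing term. There, (T1) and Cauchy–Schwarz give
$$\nabla^2F_j=\sum_i\frac{\nabla\phi_i\nabla\phi_i^\top}{\phi_i^2}\ \succeq\ \frac1d\,\frac{\nabla\phi\nabla\phi^\top}{\phi^2}\qquad\text{for every }\phi\in\mathcal F_j.$$
On $z+M(z)$, the functions attached to $z$ satisfy $1+f_j/\sigma_j\le3$. Thus, almost everywhere on that set,
$$\det\nabla^2F\gtrsim e^{-\sum_ja_j}\det(\nabla f_1/\sigma_1,\dots,\nabla f_d/\sigma_d)^2\asymp e^{-\sum_ja_j}v_d^{-2}.$$

The gradient of a convex function is injective on the open set where the function is smooth with positive definite Hessian. Since $\nabla F$ is bounded, a change of variables gives $\int_\Omega\det\nabla^2F\lesssim1$. Integrating over the disjoint sets $z+\frac c8M(z)$ yields $|Y|\,e^{-\sum_ja_j}/v_d\lesssim1$. This proves (6). ∎

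### A.4 Counting within one window

**Lemma 4.** Let $Y\subset Q$ have diameter at most $1$ in $\operatorname{dist}_{u-\ell}$ and be $(c/2)$-separated in $\operatorname{dist}_u$. Then $|Y|\lesssim e^{d\ell}$. If $[u-\ell,u]$ is regular for every $z\in Y$ and $\xi\ell$ exceeds a sufficiently large constant, then
$$|Y|\le(C\Lambda)^Ce^{(d\lambda+C\xi)\ell}.$$

*Proof.* The first claim follows from (M1), (M2) and (3) by comparing volumes. For the second, fix $z_0\in Y$ and put
$$\Omega_0=\{x:0\le s_i^u(x)\le2e\,s_i^{u-\ell}(z_0)\ \forall i\}.$$
Every $z\in Y$ satisfies
$$z+M_u(z)\subset\Omega_0\subset z+2e^2M_{u-\ell}(z).\tag{8}$$

**Step 1: types.** For each $z$, order its basis at level $u$ so that $\chi_1\ge\dots\ge\chi_d$. Write $f_j=s^u_{i_j}$. Round $f_j(z)$ and $i_j$ up to integer powers of $e$, and call the results $\sigma_j$ and $I_j$. Define
$$\Omega_j=\Omega_0\cap\{f_i\le2\sigma_i\ \forall i\le j\},\qquad 
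y_j=\Big\lceil\log\max_{\Omega_{j-1}}\frac{f_j}{\sigma_j}\Big\rceil,\qquad 
a_j=\Big\lceil\log\max_{\Omega_0}\frac{f_j}{\sigma_j}\Big\rceil.$$
Each $\Omega_j$ contains $z+M_u(z)$. By (8) and regularity,
$$0\le y_j\le a_j\le g_j(\ell)+C\le\chi_j\ell+2\xi\ell.\tag{9}$$

Let $m_0$ be the number of indices with $\chi_j\ge4\xi$. For $j\le m_0$, set
$$r_j=\frac{y_j+2\xi\ell}{\chi_j},\qquad H_j=\Big\lceil\frac{r_j-y_j}\gamma\Big\rceil.$$
Inequality (9) gives $r_j\le2\ell$, so regularity implies
$$g_j(r_j)\ge y_j+\xi\ell.\tag{10}$$

The *type* of $z$ records $m_0$ and all the numbers $\sigma_j,I_j,y_j,a_j,H_j$ and $\lceil\log(\operatorname{vol}\Omega_j/\operatorname{vol}\Omega_0)\rceil$. Each takes at most $C\Lambda$ values, so there are at most $(C\Lambda)^C$ types. Let $Y'$ be the set of points of one type.

**Step 2: few choices for the next constraint.** We claim that for $j\le m_0$, given $f_1,\dots,f_{j-1}$, there are at most $C\Lambda e^{H_j}$ choices of $f_j$ within $Y'$.

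The given functions determine $\Omega_{j-1}$. Choose a simplex of maximum volume in it, with vertices $x_0,\dots,x_d$. Put $\theta=\sigma_je^{y_j}$ and $t=I_je^{-H_j}$, and let
$$R_1=\{s:|s(x_l)|\le\theta\ \text{ for }l=0,\dots,d\}.$$
By (T1), every $s\in R_1$ satisfies $|s|\le(d+1)\theta$ on $\Omega_{j-1}$.

Apply (T1) also to the gradients of those $s_i\in R_1$ with $i\le t$. All these gradients lie in a set $\Pi=\{\sum_l\beta_lp_l:|\beta_l|\le1\}$, where the $p_l$ are at most $d$ linearly independent ones among them. Take $\Pi=\{0\}$ if there are none. Then
$$R=R_1\setminus\{s:\nabla s\in\Pi\}$$
is a range that contains no $s_i$ with $i\le t$.

Take any $z\in Y'$ with the given first $j-1$ functions. We show that its constraint $s_{i_j}$ lies in $R$. We have $0\le f_j\le\theta$ on $\Omega_{j-1}$ and $i_j^\gamma e^{-u}\le\sigma_j\le\theta$. Hence $s_{i_j}\in R_1$.

For every $s_i\in R_1$ with $i\le t$,
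$$s_i^{u-r_j}(z)\le(d+1)\theta+I_j^\gamma e^{-u}e^{r_j-\gamma H_j}\le(d+1+e^\gamma)\theta.$$
Therefore $|\nabla s_i\cdot p|\le C\theta$ for all $p\in M_{u-r_j}(z)$. If $\nabla s_{i_j}$ belonged to $\Pi$, it would satisfy the same bound up to a factor $d$. This would give $g_j(r_j)\le y_j+C$, contradicting (10).

Thus $s_{i_j}\in R$. Since $i_j\le I_j$ and $\log(2n)\lesssim\Lambda$, Lemma 1 proves the claim.

**Step 3: combining the two counts.** Fix $m\in\{0,\dots,m_0\}$. Enumerate $f_1,\dots,f_m$ using Step 2, and apply Lemma 3 inside $\Omega_m$ to the points with these functions.

The hypotheses of that lemma hold with $a_j$ and $y_j$ replaced by $0$ for $j\le m$. Indeed, $z+M_u(z)\subset\Omega_m\subset Q_u$. Hence $M_{\Omega_m}(z)=M_u(z)$, so (4) applies, and $\operatorname{dist}_{\Omega_m}\ge\operatorname{dist}_u$. We obtain
$$\log|Y'|\le\sum_{j\le m}H_j+\frac12\sum_{j>m}(a_j-y_j)+C\log(C\Lambda).\tag{11}$$

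Take the numbers $\chi_j$ from any one member of $Y'$, and define
$$q_j=\frac{\gamma\chi_j}{\gamma\chi_j+2(1-\chi_j)}\quad(j\le m_0),\qquad q_j=0\quad(j>m_0).$$
This sequence lies in $[0,1]$ and is nonincreasing. We may therefore average (11) over a random $m$ with $\mathbb P(m\ge j)=q_j$. Index $j$ then contributes $q_jH_j+\frac12(1-q_j)(a_j-y_j)$.

For $j>m_0$, this contribution is at most $3\xi\ell$ by (9). For $j\le m_0$, the denominator of $q_j$ is at least $\min\{\gamma,2\}$, and the definition of $H_j$ gives
$$q_jH_j\le\tfrac12(1-q_j)y_j+C\xi\ell.$$
The terms in $y_j$ cancel. By (9), the contribution is at most
$$\frac{\chi_j(1-\chi_j)}{\gamma\chi_j+2(1-\chi_j)}\,\ell+C\xi\ell\ \le\ (\lambda+C\xi)\ell.$$
The last step is the Cauchy–Schwarz bound $\frac\gamma{1-\chi}+\frac2\chi\ge(\sqrt\gamma+\sqrt2)^2$. Summing over $j$ bounds $\log|Y'|$, and summing over types proves the lemma. ∎

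### A.5 Completing the proof

If $\Lambda\le C_\xi$, then (2) follows from the first claim of Lemma 4 with $u=\ell=\Lambda$.

Otherwise, classify the points of $Z$ by their partition in Lemma 2 and by which of its windows are regular. There are at most $4^G$ classes. Fix one class and process its windows from left to right. At level $0$, the class has diameter at most $1$.

For a window $[u-\ell,u]$, choose in each current part a maximal $(c/2)$-separated subset for $\operatorname{dist}_u$. Assign every point to a member of that subset at distance less than $c/2$. The new parts have diameter less than $c\le1$ in $\operatorname{dist}_u$. Lemma 4 bounds the number of new parts within each old part.

At level $\Lambda$, every part is a single point, because $Z$ is $c$-separated. There are at most $G$ windows, and the irregular ones have total length at most $\xi\Lambda$. Hence
$$|Z|\le4^G(C\Lambda)^{CG}\,e^{(d\lambda+C\xi)\Lambda+d\xi\Lambda}.$$
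Since $G$ depends only on $d$ and $\xi$, this implies (2). ∎

## B Analysis of `OLS` and the lower bound

### B.1 Proof of Theorem 2

Let $P$ be a smallest $A\varepsilon$-cover. Work in the $d$-dimensional affine space of pairs $(w,y)$ with $\sum_iw_i=1$. Let $Q$ be defined by the constraints
$$y-w\cdot a\ge0\ \ (a\in P),\qquad w_i\ge0\ \ (i\le d),\qquad 1-y\ge0.$$
This polytope is nonempty and bounded, and every constraint function is at most $1$ on it.

**Lemma 5.** The points $z_t=(w_t,h_P(w_t))$ associated with the queries of `OLS` satisfy (1) for any two distinct indices, with $c=1/(8A+24d+16)$.

*Proof.* Suppose that (1) fails for $\tau<t$. Then every constraint satisfies $|s(z_t)-s(z_\tau)|\le2c(s(z_\tau)+\varepsilon)$. So every constraint is at least $-\varepsilon$ at the two points
$$(w_\pm,y_\pm)=z_\tau\pm\frac{z_t-z_\tau}{2c}.$$
In particular, $h_P(w_\pm)\le y_\pm+\varepsilon$, and $w_\pm$ is within $\ell_1$-distance $2d\varepsilon$ of $W$.

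On the hyperplane $\sum_iw_i=1$, a difference of support functions of subsets of $[0,1]^d$ is $1$-Lipschitz in $\ell_1$. Therefore
$$h_K(w_\pm)\le y_\pm+(A+2d+1)\varepsilon.$$
We also have $y_++y_-=2h_P(w_\tau)\le2w_\tau\cdot x_\tau+\varepsilon/2$ and $h_K(w_-)\ge w_-\cdot x_\tau$. Together, these give
$$h_K(w_+)-w_+\cdot x_\tau\le(2A+4d+3)\varepsilon.$$

Let $\Delta>\varepsilon$ be the maximum of $\overline h_{t-1}-\underline h_{t-1}$ on $W$, which is attained at $w_t$. The Lipschitz bound gives $\overline h_{t-1}(w_+)\le h_K(w_+)+\Delta+2d\varepsilon$.

The convex function $w\mapsto\overline h_{t-1}(w)-w\cdot x_\tau$ is at most $\varepsilon/4$ at $w_\tau$ and at least $\Delta$ at $w_t$. Since $w_t=(1-2c)w_\tau+2cw_+$, we get
$$\Delta\le\frac\varepsilon4+2c\big(\Delta+(2A+6d+3)\varepsilon\big)\le\frac34\Delta,$$
a contradiction. ∎

Apply Theorem 1 with $n=|P|+d+1\lesssim|P|$. Since $n\lesssim\varepsilon^{-d}$, the factor $n^\xi$ is absorbed by decreasing $\xi$. This proves Theorem 2. ∎

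### B.2 Proof of Theorem 3

**The instance.** Choose integers $0\le k_i\le k$ with $\sum_{i=1}^r(k_i+1)=d$. Choose affine coordinates $(u_1,\dots,u_r,y_2,\dots,y_r)$ on the hyperplane of $W$, with $u_i\in\mathbb R^{k_i}$ and $y_i\in\mathbb R$, such that $W$ contains the cube $[-d,d]^{d-1}$. Set $y_1=0$. For $z\in[0,1]^{k_i}$, define the affine function
$$L_{i,z}(w)=y_i+z\cdot u_i-\tfrac12\|z\|^2=y_i+\tfrac12\|u_i\|^2-\tfrac12\|u_i-z\|^2.$$

Choose $\kappa=\kappa(d)>0$ so that $|\kappa L_{i,z}|\le1/8$ on $W$ for all $i,z$. Then $\frac12+\kappa L_{i,z}(w)=w\cdot a_{i,z}$ for some $a_{i,z}\in[3/8,5/8]^d$.

Put $\eta=\sqrt{4d\varepsilon/\kappa}$ and $\mathcal G_i=(\eta\mathbb Z\cap[0,1])^{k_i}$. Let $K=\{a_{i,z}:i\le r,\ z\in\mathcal G_i\}$. Then $|K|\lesssim\varepsilon^{-k/2}$.

**Hidden points.** For each $\mathbf z=(z_1,\dots,z_r)\in\prod_i\mathcal G_i$, define
$$b_{\mathbf z}=\frac1r\sum_ia_{i,z_i}+2\varepsilon\mathbf 1.$$
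For small $\varepsilon$, this point lies in $[0,3/4]^d$. There are at least $\eta^{-(d-r)}$ tuples $\mathbf z$.

Consider the weight with $u_i=z_i$ and $y_i=(\|z_1\|^2-\|z_i\|^2)/2$. At this weight, all $r$ points $a_{i,z_i}$ are optimal in $K$, so $w\cdot b_{\mathbf z}=h_K(w)+2\varepsilon$. Hence every $\varepsilon$-cover of $K\cup\{b_{\mathbf z}\}$ contains $b_{\mathbf z}$.

**A query detects few hidden points.** Say that $w$ *detects* $\mathbf z$ if $w\cdot b_{\mathbf z}>h_K(w)$. In that case, $h_K(w)-w\cdot a_{i,z_i}<2d\varepsilon$ for each $i$. It follows that
$$\|u_i-z_i\|^2-\min_{z\in\mathcal G_i}\|u_i-z\|^2<\eta^2.$$
Every coordinate of $z_i$ is therefore within one grid step of a fixed grid value nearest to the corresponding coordinate of $u_i$. A query thus detects at most $3^d$ tuples.

**Conclusion.** Fix an exact oracle for $K$. On $K\cup\{b_{\mathbf z}\}$, let the oracle return $b_{\mathbf z}$ when the query detects $\mathbf z$, and answer as for $K$ otherwise. This oracle is exact.

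A correct learner detects $\mathbf z$ on this instance with probability at least $2/3$. Its runs on the two instances coincide until the first such query, so it also detects $\mathbf z$ on $K$ with probability at least $2/3$. Summing over $\mathbf z$ gives
$$3^d\,\mathbb E[\text{queries on }K]\ge\tfrac23\,\eta^{-(d-r)}.\qquad∎$$

### B.3 Proofs of the corollaries

For the upper bound in Corollary 1, take $A=1$ and $\alpha=1/\sqrt d$ in Theorem 2.

For the lower bound, let $S=\lceil2\sqrt d\,\rceil$ and $k+1=\lfloor S/2\rfloor$. Since $(k+1)(S-k-1)=\lfloor S^2/4\rfloor\ge d$, we have $r\le S-k-1$. Theorem 3 then gives a ratio exponent of at least
$$\frac{d-r-k}2\ \ge\ \frac{d+1-S}2\ =\ \frac{\lfloor(\sqrt d-1)^2\rfloor}2.$$

For Corollary 2, take $A=1$ and $\alpha=1/(k+1)$ in Theorem 2. The resulting exponent is
$$\frac{dk}{2(k+1)^2}+\frac{dk^2}{2(k+1)^2}=\frac{dk}{2(k+1)}.$$
When $k+1$ divides $d$, this equals the exponent $(d-r)/2$ in Theorem 3. ∎

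## C Additional Technical Tools

**(T1) Maximum-volume bases.** Given a compact set of vectors, choose from it a basis of its span that has maximum volume. By Cramer's rule, every vector in the set has coefficients in $[-1,1]$ in this basis. Likewise, every point of a convex body has barycentric coordinates in $[-1,1]$ with respect to an inscribed simplex of maximum volume.

**(T2) Centroids [17].** A convex body $\Omega\subset\mathbb R^d$ with centroid $b$ satisfies $\Omega-b\subset d(b-\Omega)$. Hence $\Omega\subset b+dM_\Omega(b)$.

**(T3) John's theorem [17].** Every convex body in $\mathbb R^d$ lies between an ellipsoid and the concentric dilate of that ellipsoid by $d$. For a symmetric body, the factor is $\sqrt d$.

**(T4) Positive definite matrices [3, Chapter 6].** Equip the positive definite matrices with the metric $\delta(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. The geodesic from $X$ to $Y$ is $\Gamma(t)=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$. Write $X\#Y=\Gamma(1/2)$. Then:

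- **(a)** $\delta(\Sigma,X\#Y)^2\le\frac12\delta(\Sigma,X)^2+\frac12\delta(\Sigma,Y)^2-\frac14\delta(X,Y)^2$.
- **(b)** $\delta(X\#Y,X'\#Y')\le\frac12\delta(X,X')+\frac12\delta(Y,Y')$.
- **(c)** For $p\ne0$, the map $X\mapsto\log p^\top Xp$ is $1$-Lipschitz and convex along geodesics.

For (c), the Lipschitz bound follows from $e^{-\delta(X,Y)}X\preceq Y\preceq e^{\delta(X,Y)}X$. Convexity holds because $p^\top\Gamma(t)p$ is a nonnegative combination of exponentials in $t$.
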